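\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Extreme Singular Values of Random Gabor Subframes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Salanevich's theorem on the extreme singular values of a Gabor frame $(g,\Lambda)$ with a Steinhaus window and a random frame set. Let $g\in\C^M$ be any unit vector, and let $\Lambda$ contain each point of $\Z_M\times\Z_M$ independently with probability $\tau$. We show that both frame bounds lie between $(1-\delta)|\Lambda|/M$ and $(1+\delta)|\Lambda|/M$ with probability at least $1-2Me^{-c_\delta\tau M}$, where $c_\delta>0$ depends only on $\delta$. Salanevich's theorem follows by averaging over the window. The estimate is also a consequence of known matrix concentration inequalities; our contribution is a proof that needs neither these inequalities nor the trace inequalities behind them. It rests on comparing two power series term by term, using Jensen's inequality for a scalar random variable.

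\medskip
\noindent{\bf Index terms:} Gabor frames, frame bounds, extreme singular values, random subframes, rank-one perturbations, size biasing.
\end{abstract}

\section{Introduction}

The stability of a frame expansion is governed by the two ends of the spectrum of one matrix. For a finite family of vectors in $\C^M$, let $\Phi$ be the matrix with these vectors as columns. We call $\Phi^*$ the \emph{analysis matrix} and $\Phi\Phi^*$ the \emph{frame operator} of the family. The smallest and the largest eigenvalue of $\Phi\Phi^*$ are denoted by $\sigma_{\min}^2(\Phi^*)$ and $\sigma_{\max}^2(\Phi^*)$. They are the best constants $A$ and $B$ in
\[
A\|x\|_2^2\le\|\Phi^*x\|_2^2\le B\|x\|_2^2,\qquad x\in\C^M .
\]
The family is a \emph{frame} if $A>0$, and a \emph{tight frame} if, in addition, $A=B$. When $x$ is recovered by least squares from a noisy copy of $\Phi^*x$, the relative error grows by a factor of at most $\sqrt{B/A}$. One therefore looks for small frames with $B/A$ close to $1$. In time-frequency analysis, the candidates have the following form; see \cite{pfander} for background.

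\begin{definition}[Gabor systems]
For a \emph{window} $g\in\C^M$ and $\lambda=(k,\ell)\in\Z_M\times\Z_M$, define $g_\lambda\in\C^M$ by
\[
g_\lambda(j)=e^{2\pi i\ell j/M}g(j-k),\qquad j\in\Z_M .
\]
The \emph{Gabor system} with \emph{frame set} $\Lambda\subset\Z_M\times\Z_M$ is $(g,\Lambda)=\{g_\lambda\}_{\lambda\in\Lambda}$. We write $\Phi_\Lambda^*$ for its analysis matrix and
\[
S_\Lambda=\Phi_\Lambda\Phi_\Lambda^*=\sum_{\lambda\in\Lambda}g_\lambda g_\lambda^*
\]
for its frame operator.
\end{definition}

If $\|g\|_2=1$, then $\Tr S_\Lambda=|\Lambda|$, so the eigenvalues of $S_\Lambda$ have mean $|\Lambda|/M$. We ask when all of them are close to this mean, that is, when
\begin{equation}\label{eq:goal}
\frac{|\Lambda|}{M}(1-\delta)\le\sigma_{\min}^2(\Phi_\Lambda^*)\le\sigma_{\max}^2(\Phi_\Lambda^*)\le\frac{|\Lambda|}{M}(1+\delta).
\end{equation}
The main theorem of Salanevich \cite[Theorem 2.3]{sal} states that \eqref{eq:goal} is likely to hold for a window with independent uniform phases and a random frame set with about $CM^{1+1/m}\log M$ points, where $m$ is a fixed even number and $C$ is large.

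In this paper, we derive that theorem from one observation. Give each index $\lambda$ the weight $g_\lambda^*e^{\theta S_\Lambda}g_\lambda$. When $\lambda$ is added to $\Lambda$, \emph{its own} weight changes by a factor of at most $e^{|\theta|}$. This is enough to treat $\E\Tr e^{\theta S_\Lambda}$ as one would treat the moment generating function of a Poisson variable, and it controls both ends of the spectrum at once.

The paper is arranged as follows. Section~\ref{sec:related} describes the earlier proofs, and Section~\ref{sec:main} contains the statements. Section~\ref{sec:fixed} deals with fixed frame sets. The main argument is in Section~\ref{sec:random}; it uses only Proposition~\ref{prop:tight} and two standard facts, which are proved in the Appendix. Section~\ref{sec:discussion} discusses the scope of the method. Throughout, $M\ge2$, $I$ is the $M\times M$ identity matrix, and $\|\cdot\|$ is the operator norm.

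\subsection{Related work}\label{sec:related}

The argument in \cite{sal} expands the trace of a power of $S_\Lambda-\frac{|\Lambda|}{M}I$, estimates exponential sums over the rows of $\Lambda$, and counts the surviving terms according to the cycle structure of permutations (see Remark~\ref{rem:sums}). The theorem appears again, with the same approach, in the work of Salanevich and Strachan \cite[Theorem 4.10]{ss}.

A shorter route is available from the general theory of sampling from tight frames. Rudelson \cite{rud} showed that $O(M\log M)$ samples suffice for an almost tight frame. Vershynin \cite[Theorem 2.1]{ver} proved a version for real unit norm tight frames with exactly the selection model used here. Both proofs rely on the noncommutative Khintchine inequality. The most convenient modern tool is the matrix Chernoff inequality, which we quote only for comparison.

\begin{theorem}[{\cite[Corollary 5.2]{tropp}}]\label{th:chernoff}
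Let $S$ be a finite sum of independent positive semidefinite $M\times M$ random matrices of norm at most $1$, with $\E S=\mu I$. Then, for $\eta\in(0,1)$,
\[
\Prob\{\lambda_{\min}(S)\le(1-\eta)\mu\}\le M\left(\frac{e^{-\eta}}{(1-\eta)^{1-\eta}}\right)^{\mu},\quad
\Prob\{\lambda_{\max}(S)\ge(1+\eta)\mu\}\le M\left(\frac{e^{\eta}}{(1+\eta)^{1+\eta}}\right)^{\mu}.
\]
\end{theorem}

Salanevich's theorem follows quickly from Theorem~\ref{th:chernoff}, but the work is then done by Lieb's concavity theorem, on which the proof in \cite{tropp} is based. The related bounds of Ahlswede and Winter \cite{aw} and of Oliveira \cite{oli} use the Golden--Thompson inequality. Tropp's elementary treatment \cite{tropp2} first proves a matrix Khintchine inequality and then combines it with symmetrization. The matrix argument closest to ours is that of Mackey, Jordan, Chen, Farrell and Tropp \cite[Theorem 4.1]{mackey}. They construct an exchangeable pair, bound its conditional variance, and obtain a differential inequality for $\E\Tr e^{\theta S}$ from a mean value trace inequality, which they deduce from the generalized Klein inequality.

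We borrow the trace exponential from \cite{aw} and the idea of estimating its derivative from \cite{mackey}. The scheme of Lemma~\ref{lem:mgf} is the scalar size-bias argument of Ghosh and Goldstein \cite{gg}, in the form given by Arratia and Baxendale \cite[Proposition 4.1]{ab}. Our contribution is to notice that, for rank-one summands, this scalar argument applies directly once Lemma~\ref{lem:rankone} is known. No symmetrization, variance estimate or trace inequality is then needed. Lemma~\ref{lem:rankone} is elementary and may well have been recorded before, but we have not seen it used in this way.

\section{Main results}\label{sec:main}

Two kinds of randomness appear in the statements.

\begin{definition}
A \emph{Steinhaus window} is a random vector $g\in\C^M$ such that the numbers $\sqrt M\,g(j)$, $j\in\Z_M$, are independent and uniform on the unit circle. For $\tau\in(0,1]$, a set $\Lambda\subset\Z_M\times\Z_M$ is \emph{$\tau$-random} if the $M^2$ events $\{\lambda\in\Lambda\}$ are independent and each has probability $\tau$.
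\end{definition}

There are two results in \cite{sal} on general frame sets. The first is a second moment bound for an arbitrary fixed $\Lambda$. We include a brief proof so that both results are covered, although the main argument does not depend on it.

\begin{theorem}[{\cite[Theorem 2.2]{sal}}]\label{th:fixed}
Fix $\Lambda\subset\Z_M\times\Z_M$ and $\varepsilon\in(0,1)$. For a Steinhaus window $g$,
\[
\Prob\left\{\sigma_{\max}^2(\Phi_\Lambda^*)\le\frac{|\Lambda|}{M}+\sqrt{\frac{|\Lambda|}{\varepsilon}\Big(1-\frac{|\Lambda|}{M^2}\Big)}\right\}\ge1-\varepsilon .
\]
\end{theorem}

The second result concerns random frame sets. We prove it first for each window separately. For $\delta>0$, put
\[
c_\delta=\frac{\delta^2}{4(2+\delta)^2}.
\]

\begin{theorem}\label{th:random}
Fix a unit vector $g\in\C^M$ and $\delta>0$. If $\Lambda$ is $\tau$-random, then \eqref{eq:goal} holds with probability at least $1-2Me^{-c_\delta\tau M}$.
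\end{theorem}

Thus, for fixed $\delta$, an expected cardinality $\tau M^2$ of order $M\log M$ is enough. Averaging over the window gives \cite[Theorem 2.3]{sal}, with explicit probabilities.

\begin{corollary}\label{cor:sal}
Let $m\in\mathbb N$, $C>0$, $\delta>0$ and $\varepsilon\in(0,1)$, and suppose that $\tau=\dfrac{C\log M}{M^{(m-1)/m}}\le1$. Let $g$ be a Steinhaus window, and let $\Lambda$ be $\tau$-random and independent of $g$. Then, with probability at least $1-\frac2\varepsilon M^{1-c_\delta CM^{1/m}}$ over the choice of $\Lambda$,
\[
\Prob_g\left\{\frac{|\Lambda|}{M}(1-\delta)\le\sigma_{\min}^2(\Phi_\Lambda^*)\le\sigma_{\max}^2(\Phi_\Lambda^*)\le\frac{|\Lambda|}{M}(1+\delta)\right\}\ge1-\varepsilon .
\]
\end{corollary}

For any fixed $m$, $C$, $\delta$ and $\varepsilon$, the probability of an exceptional $\Lambda$ tends to zero faster than every power of $M$. In particular, $m$ need not be even and $C$ need not be large. A large $C$ gives a bound in every dimension: if $a>0$ and $c_\delta C\ge a+2+\log_2(1/\varepsilon)$, then the exceptional probability is at most $M^{-a}$ for all $M\ge 2$ with $\tau\le1$.

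\section{Gabor analysis matrices with fixed frame set $\Lambda$}\label{sec:fixed}

We begin with the largest frame set. The following classical identity is the only property of Gabor systems that enters the proof of Theorem~\ref{th:random}.

\begin{proposition}\label{prop:tight}
For every unit vector $g\in\C^M$, we have $\sum_{\lambda\in\Z_M\times\Z_M}g_\lambda g_\lambda^*=MI$.
\end{proposition}

\begin{proof}
The $(j,j')$ entry of the sum is $\sum_k g(j-k)\overline{g(j'-k)}\,\sum_\ell e^{2\pi i\ell(j-j')/M}$. It vanishes for $j\ne j'$ and equals $M\|g\|_2^2$ for $j=j'$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}

Let $H=S_\Lambda-\frac{|\Lambda|}{M}I$. Since $\Tr S_\Lambda=|\Lambda|$,
\[
\|H\|^2\le\Tr H^2=\sum_{\lambda,\lambda'\in\Lambda}\Big(|\langle g_\lambda,g_{\lambda'}\rangle|^2-\frac1M\Big).
\]
For $\lambda=(k,\ell)$ and $\lambda'=(k',\ell')$, we have $\langle g_\lambda,g_{\lambda'}\rangle=\sum_jZ_j$, where
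\[
Z_j=e^{2\pi i(\ell-\ell')j/M}g(j-k)\overline{g(j-k')},\qquad |Z_j|=1/M .
\]
If $k=k'$, the sum is $1$ for $\ell=\ell'$ and $0$ otherwise. If $k\ne k'$ and $j\ne j'$, then $Z_j\overline{Z_{j'}}$ contains the factor $g(j-k)$ but not its conjugate, and so has mean zero. Hence $\E|\langle g_\lambda,g_{\lambda'}\rangle|^2=1/M$ for $k\neq k'$, and such pairs contribute nothing to $\E\Tr H^2$. Let $n_k$ be the number of points of $\Lambda$ with first coordinate $k$. By the Cauchy--Schwarz inequality,
\[
\E\|H\|^2\le\sum_{k\in\Z_M}\Big(n_k-\frac{n_k^2}{M}\Big)\le|\Lambda|-\frac{|\Lambda|^2}{M^2}.
\]
Markov's inequality completes the proof. \qed

\section{Gabor analysis matrices with random frame set $\Lambda$}\label{sec:random}

The first lemma says that, as seen from a unit vector $v$, adding $svv^*$ to an exponent has no more effect than adding $sI$.

\begin{lemma}\label{lem:rankone}
Let $K$ be a Hermitian matrix, $v$ a unit vector, and $s\ge0$. Then
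\[
v^*e^{K+svv^*}v\le e^s\,v^*e^Kv .
\]
\end{lemma}

\begin{proof}
Adding $cI$ to $K$ multiplies both sides by $e^c$, so we may assume that $K$ is positive semidefinite. By the spectral theorem, the numbers $a_i=v^*K^iv$ are then the moments of a nonnegative random variable. Expand $v^*(K+svv^*)^nv$ into $2^n$ terms. A term with $r$ factors $svv^*$ has the form
\[
s^r\,v^*K^{i_0}vv^*K^{i_1}\cdots vv^*K^{i_r}v=s^ra_{i_0}a_{i_1}\cdots a_{i_r},\qquad i_0+\dots+i_r=n-r .
\]
By Jensen's inequality (Lemma~\ref{lem:jensen}), this is at most $s^ra_{n-r}$, which is the same term with every $vv^*$ replaced by $I$. Therefore $v^*(K+svv^*)^nv\le v^*(K+sI)^nv$. Divide by $n!$ and sum over $n\ge0$.
\end{proof}

We use it to bound the trace of $e^{\theta S_\Lambda}$ for both signs of $\theta$.

\begin{lemma}\label{lem:mgf}
Let $g$ be a fixed unit vector, let $\Lambda$ be $\tau$-random, and put $\mu=\tau M$. Then
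\[
\E\Tr e^{\theta S_\Lambda}\le Me^{\mu(e^\theta-1)}\qquad\text{for all }\theta\in\mathbb R .
\]
\end{lemma}

\begin{proof}
Let $f(\theta)=\E\Tr e^{\theta S_\Lambda}$, and define the positive weights $w_\lambda(\Lambda)=g_\lambda^*e^{\theta S_\Lambda}g_\lambda$ for all $\lambda\in\Z_M\times\Z_M$. By Proposition~\ref{prop:tight},
\begin{equation}\label{eq:f}
\mu f(\theta)=\tau\sum_{\lambda}\E\,w_\lambda(\Lambda).
\end{equation}
The set $\Lambda\cup\{\lambda\}$ is independent of the event $\{\lambda\in\Lambda\}$, and coincides with $\Lambda$ on that event. Hence
\begin{equation}\label{eq:fprime}
f'(\theta)=\E\Tr\big(S_\Lambda e^{\theta S_\Lambda}\big)=\E\sum_{\lambda\in\Lambda}w_\lambda(\Lambda)=\tau\sum_{\lambda}\E\,w_\lambda(\Lambda\cup\{\lambda\}).
\end{equation}
The terms of these two sums satisfy
\[
w_\lambda(\Lambda\cup\{\lambda\})\le e^\theta w_\lambda(\Lambda)\quad\text{if }\theta\ge0,\qquad
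w_\lambda(\Lambda\cup\{\lambda\})\ge e^\theta w_\lambda(\Lambda)\quad\text{if }\theta\le0 .
\]
For $\lambda\in\Lambda$ this is trivial. For $\lambda\notin\Lambda$ it is Lemma~\ref{lem:rankone} with $v=g_\lambda$ and $s=|\theta|$, where $K=\theta S_\Lambda$ in the first case and $K=\theta S_{\Lambda\cup\{\lambda\}}$ in the second.

Comparing \eqref{eq:f} and \eqref{eq:fprime}, we get $f'\le\mu e^\theta f$ for $\theta\ge0$ and $f'\ge\mu e^\theta f$ for $\theta\le0$. So $\log f(\theta)-\mu e^\theta$ is largest at $\theta=0$, where it equals $\log M-\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{th:random}}

Put $\mu=\tau M$, $H=S_\Lambda-\mu I$, $\eta=\delta/(2+\delta)$ and $\theta=\eta/2$. Since $e^x-1-x\le x^2$ for $|x|\le1$, Lemma~\ref{lem:mgf} gives
\[
\E\,e^{\theta\|H\|}\le\E\Tr e^{\theta H}+\E\Tr e^{-\theta H}\le2Me^{\mu\theta^2}.
\]
By Markov's inequality,
\[
\Prob\{\|H\|>\eta\mu\}\le2Me^{\mu\theta^2-\theta\eta\mu}=2Me^{-\eta^2\mu/4}=2Me^{-c_\delta\tau M}.
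\]
If $\|H\|\le\eta\mu$, then all eigenvalues of $S_\Lambda$ lie in $[(1-\eta)\mu,(1+\eta)\mu]$, and so does their mean $|\Lambda|/M$. The ratio of the endpoints of this interval is $1+\delta$. Thus the ratio of any eigenvalue to $|\Lambda|/M$ lies between $\frac1{1+\delta}\ge1-\delta$ and $1+\delta$, which proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:sal}}

A Steinhaus window has unit norm, and here $\tau M=CM^{1/m}\log M$. By Theorem~\ref{th:random}, for every value of $g$, inequality \eqref{eq:goal} fails with probability at most $\rho=2M^{1-c_\delta CM^{1/m}}$ over $\Lambda$. Now apply Lemma~\ref{lem:fubini}. \qed

\section{Further discussion}\label{sec:discussion}

The proofs of Section~\ref{sec:random} apply without change to any tight frame of $N$ unit vectors in $\C^M$, with $\mu=\tau N/M$. Nothing is lost in comparison with Theorem~\ref{th:chernoff}: for such frames, Lemma~\ref{lem:mgf} with $\theta=\log(1\pm\eta)$ and Markov's inequality give exactly the two bounds stated there. The rank-one structure is what makes the proof short, since it splits each word in Lemma~\ref{lem:rankone} into a product of scalars. That lemma can be viewed as a differential form of the Golden--Thompson inequality for a rank-one perturbation. Indeed, integrating it in $s$ gives $\Tr e^{K+svv^*}\le\Tr(e^Ke^{svv^*})$ for $s\ge0$.

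For general windows, the order $M\log M$ in Theorem~\ref{th:random} cannot be reduced.

\begin{example}
Let $g=(1,0,\dots,0)$. Then $S_\Lambda$ is diagonal, and its diagonal entries are independent binomial variables with parameters $M$ and $\tau$. If $\tau M=c\log M$ with a fixed $c\in(0,1)$, each entry vanishes with probability $(1+o(1))M^{-c}$. Hence $(g,\Lambda)$ is a frame with probability at most $\exp(-(1+o(1))M^{1-c})$, which tends to zero.
\end{example}

Salanevich conjectured in \cite[Section 5]{sal} that, for a Steinhaus window, $\tau=C/M$ with a large constant $C$ is already sufficient. We do not prove this. The example shows that a proof would have to use more about the window than its norm.

\begin{remark}\label{rem:sums}
The argument in \cite{sal} uses the estimate $\max_{q\ne0}\big|\sum_{\ell\in A}e^{2\pi i\ell q/M}\big|<C'\log M$, with a constant $C'$, for a row $A\subset\Z_M$ of the random frame set \cite[Corollary 5.10]{sal}. By Parseval's identity, this maximum is at least $\sqrt{|A|(1-|A|/M)}$. Since $|A|$ is typically about $CM^{1/m}\log M$, that step needs modification for large $M$. The present proof uses no such estimate, and Corollary~\ref{cor:sal} confirms the theorem as it was stated.
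\end{remark}

\appendix
\section{Appendix: Two facts from probability}

Both facts are standard; we include their proofs for completeness.

\begin{lemma}\label{lem:jensen}
Let $X\ge0$ be a bounded random variable, and let $a_i=\E X^i$, with $a_0=1$. Then $a_{i_0}\cdots a_{i_r}\le a_{i_0+\dots+i_r}$ for all nonnegative integers $i_0,\dots,i_r$.
\end{lemma}

\begin{proof}
Let $p=i_0+\dots+i_r$. The case $p=0$ is trivial. Otherwise, Jensen's inequality gives $a_i\le a_p^{i/p}$ for $1\le i\le p$, and we multiply these bounds over the nonzero indices.
\end{proof}

\begin{lemma}\label{lem:fubini}
Let $g$ and $\Lambda$ be independent, and let $F$ be an event determined by $(g,\Lambda)$. If $\Prob_\Lambda(F)\le\rho$ for every value of $g$, then $\Prob_\Lambda\{\Prob_g(F)>\varepsilon\}\le\rho/\varepsilon$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\E_\Lambda\Prob_g(F)=\E_g\Prob_\Lambda(F)\le\rho$. Apply Markov's inequality.
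\end{proof}

\end{document}
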